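# A Lower Bound on Gradient Imbalance in Wide Batch-Normalized Networks After One Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** At initialization, the squared weight gradients of a wide batch-normalized network of depth $L$ span a factor of order $\lambda^L$ across layers, where $\lambda>1$. Yang et al. (2019), who derived this, also observed that a single optimization step shrinks the range. We bound how much it can shrink. We consider infinitely wide ReLU and leaky ReLU networks and a sufficiently large batch of nearly equiangular inputs. The hidden weights take one gradient step with a common learning rate, and the gradient is evaluated again on the same batch. For every width-independent learning rate in the maximal update scaling, even one tuned to the depth, the new range is at least $\lambda^{L/2-o(L)}$ for leaky ReLU and $\lambda^{L/3-o(L)}$ for ReLU. For an exactly equiangular batch with cross-entropy loss and one sample per class, it is at least $\lambda^{L-o(L)}$, so no learning rate improves the exponent. The cause is that layers dominated by their update act as an associative memory of the batch. Their dynamics is contracting, and the gradients in them vanish exponentially.

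## 1 Introduction

Batch normalization (Ioffe & Szegedy, 2015) makes deep networks without skip connections chaotic at initialization. Yang et al. (2019) showed that, at the permutation-symmetric fixed point of their mean field theory, the squared gradient grows by a factor $\lambda>1$ per layer for every nonconstant activation.

The same paper reports a possible way out. In its experiments, one optimization step leaves the gradients with a much smaller dynamic range. The proposed explanation is scale invariance. A layer with a huge gradient receives a huge update, and normalization then divides its next gradient by the size of that update. Taken literally, this predicts that a large enough step equalizes the gradients at any depth. However, the authors also saw the gradients of the lowest layers vanish in their deepest networks. Their theory stops at initialization and covers neither observation.

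The scaling argument treats the update as a rescaling of a random matrix. The real update has rank below the batch size, and it is built from the activations of the batch. We show that this structure limits what one step can achieve.

**Our Contributions.** We work with ReLU and leaky ReLU, take the width to infinity before the depth, and use the same batch before and after the step.

We first derive the mean field equations of the updated network, without assuming gradient independence (Theorem 1). In layers where the update dominates, they reduce to a recursion on one overlap matrix, which we call the *recall map*. For large batches we compute its linearization and find an attracting fixed point (Theorem 2).

Our main result (Theorem 3) concerns large, nearly equiangular batches. Any learning rate splits the network in two. Gradients vanish exponentially through the lower part, and they still explode through the upper part. At least one part is long, so the dynamic range stays exponential in $L$. For leaky ReLU, a learning rate that does not depend on $L$ makes the range exponentially *larger* than at initialization. For a fully symmetric classification task, no learning rate lowers the exponent.

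## 2 Related Work

Gradient explosion in normalized networks has mostly been analyzed before training. Meterez et al. (2024) avoid it with orthogonal weights, linear activations and batch size equal to width. Soleymani et al. (2026) prove exponential lower bounds on worst-case Lipschitz constants.

Arora et al. (2019) analyze the automatic rate tuning caused by scale invariance. The work closest to ours is that of Ali Mehmeti-Göpel & Wand (2024). They assume that the product of a layer's weight norm and gradient norm stays constant during training. They deduce that a large step can reverse the order of the gradient-to-weight ratios. In their model such a step still equalizes the gradient norms themselves, although they measure smaller gradients than predicted in the lower layers. Paik & Choi (2023) link the early end of the explosion to correlations between activations, and analyze the independent and perfectly correlated extremes. To our knowledge, no earlier result bounds the dynamic range after an actual gradient step uniformly over learning rates.

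We use the maximal update scaling of Yang & Hu (2021). Their limit theorem assumes pseudo-Lipschitz nonlinearities, whereas our Jacobian is discontinuous and unbounded. We therefore argue directly by Gaussian conditioning (Bolthausen, 2014; Bayati & Montanari, 2011). Ba et al. (2022) study the low-rank effect of one large step in two-layer networks. The recall map resembles the overlap recursions of layered Hebbian memories (Domany et al., 1989).

## 3 Theory

Fix a slope $a\in[0,1)$, the activation $\phi(t)=\max(t,at)$, and a batch size $B\ge6$. Let $G=I-\frac1B\mathbf 1\mathbf 1^T$ be the centering projection, $\mathcal H$ its image, and $n=B-1$. A neuron with centered preactivations $h\in\mathcal H$ has centered output and Jacobian

$$F(h)=G\phi\Big(\frac{\sqrt B\,h}{|h|}\Big),\qquad J(h)=\frac{\sqrt B}{|h|}\,GDP,\qquad D=\operatorname{diag}\phi'(h),\quad P=G-\frac{hh^T}{|h|^2}.$$

This is batchnorm with $\gamma=1$ and $\beta=\epsilon=0$, followed by $\phi$. Centering the output has no effect on the next hidden layer.

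Let $X_0\in\mathbb R^{N_0\times B}$ hold the centered inputs, and put $\Sigma_0=X_0^TX_0/N_0$. We call the batch *equiangular* if $\Sigma_0$ is a positive multiple of $G$. Orthonormal inputs are an example. The network of width $N$ is

$$H_l=W_lX_{l-1},\qquad X_l=F(H_l)\quad(1\le l\le L),\qquad f=\tfrac1N W_{\rm out}X_L,$$

with $F$ applied to each row. The weights are independent centered Gaussians. Their variance is $1/N_0$ in $W_1$, $1/N$ in $W_2,\dots,W_L$, and $1$ in $W_{\rm out}\in\mathbb R^{K\times N}$.

**Assumption 1.** The loss $\ell(f)$ is $C^1$, and $\nabla\ell(f)G\ne0$ for all $f$.

Cross-entropy satisfies this whenever the batch contains two different labels. The step is

$$W_l'=W_l-\eta\nabla_{W_l}\ell\qquad(2\le l\le L),$$

with $\eta>0$ independent of $N$. All other parameters are kept fixed.

**Definition.** Let $g_l$ and $g'_l$ be the limits in probability, as $N\to\infty$, of the squared Frobenius norm of $\nabla_{W_l}\ell$ before and after the step. The *dynamic ranges* are

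$$\mathcal R=\max_{3\le k,l\le L}\frac{g_k}{g_l},\qquad \mathcal R'(\eta)=\max_{3\le k,l\le L}\frac{g'_k}{g'_l}.$$

Including the first two layers could only increase them.

**Notation.** Batch-indexed matrices act on $\mathcal H$, where $G$ is the identity. Inverses and positive definiteness are understood there. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $T\{\Pi\}$ for an operator applied to a matrix.

**The network at initialization.** For $h\sim\mathcal N(0,\Sigma)$, put

$$V(\Sigma)=\mathbb E\,F(h)F(h)^T,\qquad T_\Sigma\{\Pi\}=\mathbb E\,J(h)^T\Pi J(h).$$

We use two results of Yang et al. (2019). First, $\Sigma^*=V(G)$ is a multiple of $G$ and a locally attracting fixed point of $V$ (see Appendix A). Second, $T_{\Sigma^*}\{G\}=\lambda G$ with $\lambda>1$ (their Theorem 3.9). For ReLU, $\lambda\to\pi/(\pi-1)$ as $B\to\infty$. For nearly equiangular batches these facts give $\mathcal R\asymp\lambda^L$ (Lemma A.1).

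### 3.1 Mean Field Equations After One Step

**Theorem 1 (Infinite width limit).** *Let $\Sigma_0\succ0$, $L\ge3$ and $\eta>0$, and let Assumption 1 hold. For $3\le l\le L$ the limits $g_l,g_l'$ exist, are positive, and equal*

$$g_l=\operatorname{tr}(\Pi_l\Sigma_{l-1}),\qquad g_l'=\operatorname{tr}(\Pi'_l\Sigma'_{l-1}).$$

*These matrices are moments of a typical neuron. In layer $l\ge2$, take independent $h\sim\mathcal N(0,\Sigma_{l-1})$ and $w,z,z'\sim\mathcal N(0,G)$.*

1. *Before the step, $x=F(h)$, $\xi=\Pi_{l+1}^{1/2}w$ and $\delta=J(h)^T\xi$. Here $\Sigma_l=V(\Sigma_{l-1})$ for $l\ge1$, $\Pi_l=\mathbb E\delta\delta^T$, and $\Pi_{L+1}=G\nabla\ell(0)^T\nabla\ell(0)G$. Put*
$$\pi_l=\tfrac1n\operatorname{tr}\Pi_l,\qquad\hat\Pi_l=\Pi_l/\pi_l,\qquad\hat\delta=\delta/\sqrt{\pi_l},\qquad\kappa_l=\eta\sqrt{\pi_l}.$$

2. *After the step, $x'=F(h')$, where*
$$h'=\underbrace{\Omega_{l-1}^T\Sigma_{l-1}^{-1}h+S_{l-1}^{1/2}z}_{\hat h}+A_l^T\hat\delta,\qquad A_l=\hat\Pi_l^{-1}Y_{l-1}-\kappa_l\Omega_{l-1}.\tag{1}$$
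*Here $\Sigma'_l=\mathbb Ex'x'^T$, $\Omega_l=\mathbb Exx'^T$, $Y_l=\mathbb E\xi x'^T/\sqrt{\pi_{l+1}}$ and $S_l=\Sigma'_l-\Omega_l^T\Sigma_l^{-1}\Omega_l$. The recursion starts from $\Sigma_1'=\Omega_1=\Sigma_1$ and $Y_1=0$.*

3. *For $l\ge3$, the new backward signal is*
$$\delta'=J(h')^T\big(\zeta+u-Q_{l+1}^Tx\big),\qquad\Pi'_l=\mathbb E\delta'\delta'^T,\qquad Q_l=\kappa_l\,\mathbb E\hat\delta\delta'^T.\tag{2}$$
*The vector $\zeta$ is linear in $(w,z')$ and has covariance $\Pi'_{l+1}$. The vector $u$ is linear in $(x,x')$, with $\mathbb E|u|^2\le4\operatorname{tr}\Pi'_{l+1}$. At $l=L$ we have $u=0$, $Q_{L+1}=0$ and $\Pi'_{L+1}\neq0$.*

The number $\kappa_l$ measures the update of layer $l$ against its initial weights. It grows by a factor of about $\sqrt\lambda$ with each layer toward the input.

### 3.2 Linearized Dynamics of the Recall Map

When $\kappa_l$ is large, (1) gives $h'\approx-\kappa_l\Omega_{l-1}^T\hat\delta$. Normalization removes the factor $\kappa_l$, so $\Omega_l\approx\Phi(\Omega_{l-1})$ for the following map.

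**Definition.** For invertible $\Omega$, the *recall map* is

$$\Phi(\Omega)=\mathbb E\Big[F(h)\,F\big(\Omega^TJ(h)^T\xi\big)^T\Big],\qquad h,\xi\sim\mathcal N(0,G)\text{ independent}.$$

The new preactivations are made of backpropagated noise, so one might expect no overlap with the old activations. For an odd activation, $\Phi$ would indeed be zero. A rectifier, however, passes more gradient on the samples where it was active, and the even part of $\phi$ reads off this magnitude.

**Theorem 2 (The stored batch is an attractor).** *For each $a\in[0,1)$ there is $B_0$ such that the following holds for $B\ge B_0$. The map $\Phi$ has a fixed point $c^*G$ with $c^*>0$, and is differentiable there. Its derivative $\Lambda$ has the orthogonal eigendecomposition*

1. *$\mathbb RG$, with eigenvalue $0$;*
2. *$\mathbb L=\{G\operatorname{diag}(r)G:\sum_i r_i=0\}$, with eigenvalue $1-\frac1B\big(3+\frac{2a}{1+a^2}+o(1)\big)$;*
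3. *the symmetric matrices with zero diagonal, with eigenvalue $o(1)$;*
4. *the antisymmetric matrices, with eigenvalue $o(1)$.*

*Here $o(1)$ refers to $B\to\infty$. In particular, $\rho:=\|\Lambda\|<1$.*

### 3.3 Gradient Backpropagation

Put $\theta=1$ for leaky ReLU ($a>0$) and $\theta=\frac12$ for ReLU.

**Theorem 3 (Lower bound on the range after one step).** *Let $B\ge B_0$. There are an open cone $\mathcal U\ni G$ of positive definite matrices and a number $\bar\rho<1$ such that, for every $\Sigma_0\in\mathcal U$ and every loss satisfying Assumption 1, the following hold as $L\to\infty$.*

1. *Uniformly over learning rates,*
$$\inf_{\eta>0}\mathcal R'(\eta)\ \ge\ \lambda^{\frac{\theta}{1+\theta}L-o(L)}.$$
2. *For each fixed $\eta>0$, we have $g'_3\le C_\eta(\bar\rho\lambda^{-\theta})^L\max_lg'_l$. Thus, for leaky ReLU, $\mathcal R'(\eta)/\mathcal R$ grows exponentially in $L$.*
3. *If the batch is equiangular and $\ell$ is cross-entropy with $K=B$ classes and one sample per class, then*
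$$\inf_{\eta>0}\mathcal R'(\eta)\ \ge\ \lambda^{L-o(L)}.$$

The same proof covers every $\Sigma_0\succ0$ whose iterates under $V$ converge to $\Sigma^*$, if finitely many more bottom layers are left untrained. Their number does not depend on $L$.

For the proof, let $M$ and $k_0$ be large constants, chosen in the appendix, and put $L_0=L-k_0$. Let $m$ be the largest integer in $[1,L_0]$ such that $\kappa_l\ge M$ for all $2\le l\le m$. We call these layers *overwritten*. The next two statements hold under the hypotheses of Theorem 3, with constants independent of $L$ and $\eta$.

**Proposition 4 (Vanishing in the overwritten layers).** *We have $g_3'\le C(\bar\rho\lambda^{-\theta})^m\max_lg'_l$. In the setting of part 3, $\bar\rho$ may be any positive number if $M$ is large enough.*

**Proposition 5 (Explosion above them).** *For every $\lambda'\in(1,\lambda)$ there is $k$ such that $g'_l\ge c\,\lambda'^{\,L_0-l}g'_{L_0}$ for $m+k\le l\le L_0$.*

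*Proof of Theorem 3.* The two propositions and $\mathcal R'\ge1$ give
$$\mathcal R'(\eta)\ge c\max\big\{(\lambda^\theta/\bar\rho)^m,\ \lambda'^{\,L-m}\big\}.$$
Since $\max\{\theta m,L-m\}\ge\theta L/(1+\theta)$, part 1 follows by letting $\lambda'\uparrow\lambda$. For fixed $\eta$, Lemma A.1 gives $m=L-O(1)$, which proves part 2. For part 3, take $\bar\rho=\lambda^{-j}$ to get $\mathcal R'\ge c\lambda'^{\,jL/(j+1)}$. Then let $j\to\infty$ and $\lambda'\uparrow\lambda$. ∎

Proposition 4 shows where the scaling argument fails. Normalization does reduce the gradient of an overwritten layer. But the backward signal arriving there has stopped growing, because it propagates through $\Lambda$. The two effects therefore do not cancel. ReLU has the smaller $\theta$ because a neuron that is active on only one sample escapes being overwritten with probability of order $1/\kappa_l$.

## 4 Conclusion

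For wide rectifier networks on large, nearly equiangular batches, one gradient step leaves an exponential imbalance between layers. The learning rate decides how much of it is explosion and how much is vanishing.

We do not know whether the exponents $1/2$ and $1/3$ can be approached, and we have not made $B_0$ or $\mathcal U$ explicit. Fresh second batches and learning rates that grow with the width are not covered. Our results are asymptotic, and do not dispute the finite-width measurements of Yang et al. (2019).

## A Guide to the Appendix and Basic Tools

Appendices B and C prove Theorems 1 and 2. Appendix D studies the forward recursion (1), and Appendix E proves Propositions 4 and 5. Outside Appendices B and C, the positive constants $c,C$ may depend on $a$ and $B$, but never on $L$ or $\eta$.

We have $c\le|F|\le\sqrt B$, where the lower bound follows from $F(h)\cdot h>0$ and compactness. We also have $\|J(h)\|\le\sqrt B/|h|$ and

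$$F(h)-F(-h)=(1+a)\sqrt B\,h/|h|.\tag{3}$$

Two facts will be used repeatedly. Let $0\ne v\in\mathcal H$.

- **(F1)** By (3), $v\cdot F$ is not constant. Hence $J(h)^Tv\ne0$ on a set of positive measure.
- **(F2)** If $v\cdot F$ is constant along a line with direction $b$, then that constant is $v\cdot F(b)$. This follows from scale invariance by going to infinity along the line.

For $\Sigma\succ0$, (F1) gives $V(\Sigma)\succ0$. Also $T_\Sigma\{\Pi\}\succ0$ for every nonzero $\Pi\succeq0$. Otherwise $v^TJb=0$ almost everywhere for some $v,b\neq0$, and (F2) would make $v\cdot F$ constant.

Yang et al. (2019, Appendices E and F) show that the derivative of $V$ at $\Sigma^*$ is self-adjoint, with eigenvalues

$$0,\qquad\frac{B\tau}{B+1},\qquad\frac{B-2+B\tau/n}{B+1},\qquad\text{where }\tau=\frac{\psi'(-1/n)}{\psi(1)-\psi(-1/n)}.$$

Here $\psi(t)=\frac{(1-a)^2}\pi\big(\sqrt{1-t^2}+t(\pi-\arccos t)\big)+2at$. This function is increasing and convex, so $0\le\tau\le n/B$. All three eigenvalues therefore lie in $[0,1)$, and $V$ is a contraction near $\Sigma^*$.

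Call $\mathcal E_l=(\Sigma_{l-1},\hat\Pi_{l+1})$ the *environment* of layer $l$, and put $\mathcal E^*=(\Sigma^*,G)$.

**Lemma A.1.** *For each $\varepsilon>0$ there are an open cone $\mathcal U\ni G$ and $k_0$ such that $|\mathcal E_l-\mathcal E^*|\le\varepsilon$ whenever $\Sigma_0\in\mathcal U$ and $2\le l\le L-k_0$. Moreover, $\pi_l/\pi_k\asymp\lambda^{k-l}$ for $2\le k,l\le L+1$, uniformly for small $\varepsilon$.*

*Proof.* The map $V$ is scale invariant and locally contracting. So shrinking $\mathcal U$ makes $\sum_{l\ge1}|\Sigma_l-\Sigma^*|$ arbitrarily small.

Write $T=T_{\Sigma^*}$. By compactness, $T\{\Pi\}\succeq c\operatorname{tr}(\Pi)G$ for $\Pi\succeq0$. Since $T_\Sigma$ is smooth in $\Sigma$, the matrix $T_\Sigma\{\Pi\}$ lies between $(1\pm C|\Sigma-\Sigma^*|)T\{\Pi\}$. Hence $\Pi_l$ is within a factor arbitrarily close to $1$ of $T^{L+1-l}\{\Pi_{L+1}\}$, in the semidefinite order.

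Permutation symmetry gives $\mathbb EJJ^T=\lambda G$ at $\Sigma^*$, so $T/\lambda$ preserves the trace. It is also the sum of a positive map and $\Pi\mapsto c\operatorname{tr}(\Pi)G$. It therefore strictly contracts traceless symmetric matrices in trace norm. Thus $\lambda^{-k}T^k\{\hat\Pi_{L+1}\}\to G$ uniformly. ∎

**Lemma A.2.** *In recursion (1):*

1. *If $\Sigma'_{l-1}\succ0$ and $S_{l-1}\ne0$, then $S_l\succ0$.*
2. *$S_2\succ0$. For bounded $\kappa_2$ and environments near $\mathcal E^*$, we have $S_2\succeq c\kappa_2^2G$.*

*Proof.* The number $v^TS_lv$ is the mean squared residual of $v\cdot x'$ after regression on $x$. It is therefore at least $\mathbb E\operatorname{Var}(v\cdot x'\mid h)$.

For part 1, suppose it vanishes for some $v\ne0$, and pick $b\ne0$ in the range of $S_{l-1}$. Then $h'$ has an independent Gaussian component along $b$, which does not affect $v\cdot x'$. By (F2), $v\cdot F(h')=v\cdot F(b)$ almost surely. But $h'$ has full support, because $\hat h\sim\mathcal N(0,\Sigma'_{l-1})$ and $h'\to\hat h$ as the independent vector $w$ tends to $0$. This contradicts (F1).

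For part 2, we have $h'=h-\kappa_2\Sigma_1\hat\delta$. The linearization of $v\cdot x'$ at $w=0$ is $-\kappa_2v^TJ(h)\Sigma_1\hat\delta$. Since $\Pi_3\succ0$, this is a nonzero function of $w$ whenever $J(h)^Tv\ne0$. So $S_2\succ0$. Now write the conditional variance as half the mean squared difference of two conditionally independent copies. Fatou's lemma gives
$$\liminf_{\kappa_2\to0}\kappa_2^{-2}\,v^TS_2v\ge\mathbb E\big(v^TJ(h)\Sigma_1\hat\delta\big)^2>0,$$
also along convergent sequences of unit vectors and environments. Continuity (see Appendix D) and compactness finish the proof. ∎

In particular, $S_l\succ0$ for all $l\ge2$.

## B The Infinite Width Limit

For matrices with $N$ rows, write $\langle U,U'\rangle=U^TU'/N$, and let $\mathsf P_U$ project onto the column space of $U$. We use the Gaussian conditioning lemma (Bolthausen, 2014; Bayati & Montanari, 2011) in the following form. Suppose independent Gaussian matrices are accessed only through adaptively chosen products. Given a history that reveals $WU$ and $W^TU'$, the block $\mathsf P_{U'}^\perp W\mathsf P_U^\perp$ is distributed as the same block of an independent copy of $W$. Below, each $Z$ is a new standard Gaussian matrix with rows in $\mathcal H$.

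Say that a tuple of matrices *converges* if the empirical law of its rows converges weakly in probability to a deterministic law, and its empirical third moments are $O_P(1)$. All inner products $\langle\cdot,\cdot\rangle$ then converge. Convergence is preserved when we append any of the following:

- a linear combination whose coefficient matrices converge;
- $\mathsf P_U^\perp Z$ with $U$ of bounded rank, since $|\mathsf P_UZ|=O_P(1)$;
- a row-wise function that is almost surely continuous under the limit law, provided its third moments are $O_P(1)$.

The only unbounded nonlinear function we need is $(h,\xi)\mapsto J(h)^T\xi$. By Hölder's inequality, it suffices to bound the empirical means of $|h|^{-4}$ and $|\xi|^{12}$. Each backward signal $\xi$ below is a combination of bounded activations and projected Gaussians, with convergent coefficients, so the second bound is automatic. For the first, since $n\ge5$, any Gaussian vector with covariance at least $cG$ has $\mathbb E|h|^{-4}\le C$.

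We treat the four passes in order. Abbreviate $W=W_l$ and $X=X_{l-1}$.

**First forward pass.** We have $H_l=Z\langle X,X\rangle^{1/2}$ and $\langle X,X\rangle\to\Sigma_{l-1}\succ0$. This gives convergence and the negative moment bound.

**First backward pass.** Let $\Xi_L=W_{\rm out}^T\nabla\ell(f)G$. Let $\Delta_l$ have rows $J(h)^T\xi$, taken from the rows of $H_l$ and $\Xi_l$, and let $\Xi_{l-1}=W^T\Delta_l$. Then $\nabla_W\ell=\Delta_lX^T/N$, whose squared norm is $\operatorname{tr}(\langle\Delta_l,\Delta_l\rangle\langle X,X\rangle)$.

Since $f\to0$, the matrix $\Xi_L$ has the stated limit. Writing $\Delta=\Delta_l$, conditioning gives
$$\Xi_{l-1}=X\langle X,X\rangle^{-1}\langle H_l,\Delta\rangle+\mathsf P_X^\perp Z\langle\Delta,\Delta\rangle^{1/2}.$$
By downward induction, $\langle H_l,\Delta\rangle\to\mathbb E[h\xi^TJ(h)]=0$. This proves part 1.

**Second forward pass.** At $l=2$ we have $H_2'=H_2-\eta\Delta\langle X,X\rangle$, which is (1). For $l\ge3$, put $X'=X'_{l-1}$ and $X'_\perp=\mathsf P_X^\perp X'$. Conditioning gives
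$$H'_l=H_l\langle X,X\rangle^{-1}\langle X,X'\rangle+\Delta\Big(\langle\Delta,\Delta\rangle^{-1}\langle\Xi_{l-1},X'_\perp\rangle-\eta\langle X,X'\rangle\Big)+\mathsf P_\Delta^\perp Z\langle X'_\perp,X'_\perp\rangle^{1/2}.$$
Since $\Pi_l\succ0$ and $\mathbb E\xi x^T=0$, the rows converge to (1). The limit $h'$ is almost surely nonzero, because it is affine in $w$ and equals $\hat h\neq0$ at $w=0$. So $X'_l$ converges as well.

The third moment bound on $\Delta$ gives $\max_\alpha(\mathsf P_\Delta)_{\alpha\alpha}=O_P(N^{-1/3})$. With probability tending to one, every row of $H'_l$ is therefore conditionally Gaussian with covariance at least $S_{l-1}/2\succ0$. This is the negative moment bound for $l\ge3$.

**Second backward pass.** The new output $f'$ has a deterministic limit. So $\Xi'_L=W_{\rm out}^T\nabla\ell(f')G$ has the stated form, and $\Pi'_{L+1}\ne0$ by Assumption 1.

For $l\ge4$, put $U=[X,X']$, $\Delta'=\Delta'_l$ and $\Delta'_\perp=\mathsf P_\Delta^\perp\Delta'$. Then
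$$\Xi'_{l-1}=\Big(\Xi_{l-1}\langle\Delta,\Delta\rangle^{-1}\langle\Delta,\Delta'\rangle+\mathsf P_U^\perp Z\langle\Delta'_\perp,\Delta'_\perp\rangle^{1/2}\Big)+U\langle U,U\rangle^{-1}\langle WU,\Delta'_\perp\rangle-\eta X\langle\Delta,\Delta'\rangle.$$
All coefficients converge, because $S_{l-1}\succ0$ and $WU$ is a combination of $H_l$, $H_l'$ and $\Delta$. The three terms give $\zeta$, $u$ and $-Q_l^Tx$. The second term equals $\mathsf P_UW^T\Delta'_\perp$, so the bound on $u$ follows from $\|W\|\to2$.

Positivity of $g_l'$ follows from inequality (11) below. This proves Theorem 1. ∎

## C The Recall Map

Let $\bar h=\sqrt Bh/|h|$ and $p=\phi(\bar h)$. Put $\delta^\circ=PD\xi$ and $y=\sqrt B\delta^\circ/|\delta^\circ|$. Let $s$ and $q$ be the vectors of signs and absolute values of $y$.

The symmetry $\xi\mapsto-\xi$ removes the odd part of $\phi$ from the second factor of $\Phi$. The even part is $\frac{1-a}2|t|$. By exchangeability,
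$$\Phi(G)=c^*G,\qquad c^*=\tfrac{1-a}2\chi,\qquad\chi=\mathbb E\,p_1(q_1-q_2).$$
We show below that $\chi>0$ for large $B$. Since $\Phi$ is scale invariant, $c^*G$ is then a fixed point.

Each $y_i$ is almost surely nonzero. Indeed, $GDPe_i=0$ would imply $(Pe_i)^TD(Pe_i)=0$, which forces a coordinate of $Pe_i$ to vanish, and this is a null event. Also, $\Omega\mapsto F(\Omega^Ty)$ is Lipschitz near $G$, uniformly in $y$. We may therefore differentiate under the expectation. With $\odot$ for the entrywise product,

$$\Lambda\{Z\}=\frac1\chi\,\mathbb E\Big[Gp\,\Big(G(s\odot Z^Ty)-\frac{y^TZy}B\,Gq\Big)^T\Big].\tag{4}$$

This operator commutes with simultaneous permutations of rows and columns. The four spaces in Theorem 2 are the irreducible representations of the symmetric group with shapes $(B)$, $(B-1,1)$, $(B-2,2)$ and $(B-2,1,1)$. By Schur's lemma, $\Lambda$ is a scalar on each. Scale invariance gives $\Lambda\{G\}=0$.

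**Large batch limits.** Let $\nu^2=(1+a^2)/2$. Realize $h$ and $\xi$ by centering two vectors of independent standard normals. Then $|\delta^\circ-D\xi|=O_P(1)$, each fixed coordinate of this difference tends to $0$, and $|\delta^\circ|^2/B\to\nu^2$. So finitely many pairs $(p_i,y_i)$ converge in law to independent copies of
$$(p_\infty,y_\infty)=\big(\phi(g),\ \phi'(g)\tilde g/\nu\big),\qquad g,\tilde g\sim\mathcal N(0,1)\text{ independent}.$$

All their moments are bounded in $B$. For $p_i$ this is standard. For $y_i$, note that $v\cdot\delta^\circ=v\cdot\xi$ whenever $v\perp\mathbf 1,h$ is supported on $\{j:h_j>0\}$. Hence $|\delta^\circ|^2\ge B/8$ outside an event of exponentially small probability. On that event we use $|y_i|\le\sqrt B$. Off it, we use that $\delta_i^\circ$ is conditionally Gaussian with variance at most $1$.

We also need

$$\mathbb E[p_is_jy_k]\to0\qquad(j\ne k).\tag{5}$$

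Let $\Gamma$ be the covariance of $\delta^\circ$ given $h$. It is the Gram matrix of the vectors
$$GDPe_j=D_{jj}Ge_j-v_j/B,\qquad v_j=GD(\mathbf 1+\bar h_j\bar h).$$
Thus $\Gamma_{jk}=O_P(1/B)$ for $j\ne k$, and $\Gamma_{jj}=D_{jj}^2+O_P(1/B)$. If $D_{jj}=0$, then $B\Gamma_{jj}=|v_j|^2/B$. This converges to $\operatorname{Var}_g(\phi'(g)(1+tg))>0$, where $t$ is the limit of $\bar h_j$. In either case,
$$\mathbb E[s_j\delta^\circ_k\mid h]=\sqrt{2/\pi}\;\Gamma_{jk}/\sqrt{\Gamma_{jj}}$$
is bounded and tends to $0$ in probability. Since $y_k-\delta_k^\circ/\nu\to0$ in $L^2$, (5) follows.

Put $\sigma_+=1/\nu$, $\sigma_-=a/\nu$ and $\mu=\mathbb E|\tilde g|$. Then $\sigma_+^2+\sigma_-^2=2$ and $\mathbb E|\tilde g|^3=2\mu$. Conditioning on the sign of $g$ gives, for any polynomially bounded $\varphi$,

$$\operatorname{Cov}\big(p_\infty,\varphi(y_\infty)\big)=\frac{1+a}{2\sqrt{2\pi}}\big(\mathbb E\varphi(\sigma_+\tilde g)-\mathbb E\varphi(\sigma_-\tilde g)\big).\tag{6}$$

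In particular, $\chi\to\chi_\infty=\frac{1+a}{2\sqrt{2\pi}}\mu(\sigma_+-\sigma_-)>0$.

**The last two eigenvalues.** Take $b=e_1-e_2$, $b'=e_3-e_4$ and $Z=bb'^T\pm b'b^T$, so that $b^TZb'=4$. By (4), the eigenvalue is
$$\frac1{4\chi}\,\mathbb E\Big[(p_1-p_2)\Big((s_3+s_4)(y_1-y_2)-\frac{y^TZy}B(q_3-q_4)\Big)\Big].$$
It tends to $0$ by (5) and the moment bounds.

**The eigenvalue for $\mathbb L$.** Let $Z=G\operatorname{diag}(r)G$ with $\sum_ir_i=0$. Then
$$s\odot Z^Ty=r\odot q-\tfrac1B(r\cdot y)s,\qquad y^TZy=r\cdot(y\odot y).$$
The term $r\odot q$ contributes exactly $Z$ to (4).

For jointly exchangeable vectors $\alpha,\alpha',\alpha''$, put $m_{ijk}=\mathbb E\alpha_i\alpha'_j\alpha''_k$ and
$$[\alpha,\alpha',\alpha'']=m_{111}-m_{112}-m_{121}-m_{211}+2m_{123}.$$
Then $\mathbb E[G\alpha(G\alpha')^T(r\cdot\alpha'')]=[\alpha,\alpha',\alpha'']Z$. Indeed, $m_{ijk}-[\alpha,\alpha',\alpha'']1_{i=j=k}$ is a sum of terms that are each constant in one index, and centering removes those terms. The eigenvalue is therefore
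$$1-\frac{[p,s,y]+[p,q,y\odot y]}{\chi B}.$$

By (5), $[p,s,y]\to\chi_\infty$. The second bracket tends to the joint third cumulant of $p_\infty$, $|y_\infty|$ and $y_\infty^2$. This cumulant is (6) with $\varphi(t)=\big(|t|-\mu\frac{\sigma_++\sigma_-}2\big)(t^2-1)$, and equals
$$\chi_\infty\Big(2(\sigma_+^2+\sigma_+\sigma_-+\sigma_-^2)-1-\tfrac12(\sigma_++\sigma_-)^2\Big)=\chi_\infty(2+\sigma_+\sigma_-).$$
Since $\sigma_+\sigma_-=2a/(1+a^2)$, Theorem 2 follows. ∎

## D Forward Dynamics

Fix $B\ge B_0$. Call $\omega_l=(\Sigma'_l,\Omega_l,Y_l)$ the *state*, and write (1) as
$$\omega_l=\Psi(\omega_{l-1};\kappa_l,\mathcal E_l).$$
We consider only $l\le L_0$, so all environments are within $\varepsilon$ of $\mathcal E^*$. The number $\varepsilon$ is chosen last, and then Lemma A.1 supplies $\mathcal U$ and $k_0$.

The states lie in the compact set where $S\succeq0$, $c\le\operatorname{tr}\Sigma'\le B$ and $|Y|\le C\|S\|^{1/2}$. The last bound holds because $\xi$ is uncorrelated with $x$. Realize $h$ as $\Sigma^{1/2}$ times a fixed standard Gaussian. Since $h'\ne0$ almost surely, dominated convergence shows that $\Psi$ is jointly continuous. Where $\Omega$ is invertible, it extends continuously to $\kappa=\infty$, with $x'=F(-\Omega^T\hat\delta)$.

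A state is *symmetric* if its three components are multiples of $G$. By permutation equivariance, $\Psi(\cdot;\kappa,\mathcal E^*)$ preserves symmetry.

At $(\kappa,\mathcal E)=(\infty,\mathcal E^*)$, all states whose $\Omega$ is a positive multiple of $G$ have the same image $\omega^*$. This is a fixed point, with overlap $c^*G$. Its matrix $S$ is positive definite, because by (3) the part of $v\cdot x'$ that is odd in $w$ is a nonzero multiple of $v\cdot\hat\delta/|\hat\delta|$.

### D.1 The Overwritten Layers

**Lemma D.1.** *For $\omega$ near $\omega^*$, $\mathcal E$ near $\mathcal E^*$ and large $\kappa$,*
$$\mathbb E\frac{1+|w|^2}{|h'|^2}\le C\kappa^{-2\theta},\qquad\mathbb E\frac{\kappa^2|\hat\delta|^2}{|h'|^2}\le C.$$

*Proof.* Here $S\succeq cG$, so $\mathbb E|h'|^{-4}\le C$. All singular values of $A$ are of order $\kappa$, so $\kappa|\hat\delta|\le C(|h'|+|\hat h|)$. The second bound follows by Cauchy–Schwarz.

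For the first bound, absorb the factor $1+|w|^2$ by doubling the variance of $w$. Given $h$, the vector $h'$ is Gaussian. The $j$th largest eigenvalue of its covariance is at least $c(1+\kappa^2\sigma_j^2)$, where $\sigma_j$ is the $j$th singular value of $J(h)$. Anderson's inequality (1955) says that shifting a centered Gaussian cannot increase the probability of a centered ball. So we may set the conditional mean to zero.

If $a>0$, then $v^TJv\ge a\sqrt B|v|^2/|h|$ for $v\perp h$. Hence $\sigma_3\ge c/|h|$, and the conditional expectation is at most $C|h|^2/\kappa^2$.

If $a=0$, integrate first along the top eigenvector, using $\int_{\mathbb R}(\kappa^2\sigma_1^2t^2+r^2)^{-1}dt=\pi/(\kappa\sigma_1r)$. The conditional expectation is at most $C/(\kappa\sigma_1)$. For any $i$ with $h_i>0$,
$$|h|\sigma_1\ge\|PDP\|\ge P_{ii}=\tfrac nB\sin^2\angle(h,Ge_i).$$
Since $n\ge5$, this gives $\mathbb E\sigma_1^{-1}\le C$. ∎

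As $(\omega,\kappa,\mathcal E)\to(\omega^*,\infty,\mathcal E^*)$, we have almost surely

$$\kappa J(h')=J(h'/\kappa)\to J(-c^*\hat\delta).\tag{7}$$

By Lemma D.1, the variables $(1+|w|)|\hat\delta|\,\|\kappa J(h')\|$ are uniformly integrable. This lets us pass to the limit in the expectations below.

**Lemma D.2.** *There are arbitrarily small neighborhoods $\mathcal B$ of $\omega^*$ such that, for all large $M$ and small $\varepsilon$, we have $\omega_l\in\mathcal B$ for $2\le l\le m$. With $\mathcal B$ and $M$ fixed, the distance from $\omega_m$ to the symmetric states tends to $0$ with $\varepsilon$, uniformly in $L$ and $\eta$.*

*Proof.* Move $\omega$ along a segment near $\omega^*$. Then $h'$ follows a $C^1$ path that almost surely misses the origin, and at each point of the path $h'$ has a density. So $x'$ is absolutely continuous along the segment, with $\dot x'=J(h')\dot h'$ and
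$$\dot h'=-\kappa\dot\Omega^T\hat\delta+O\big(|\dot\omega|(|h|+|z|+|\hat\delta|)\big).$$
By Lemma D.1, the error term contributes $O(\kappa^{-\theta}|\dot\omega|)$ to $\dot\Psi$. By (7), the main term converges to a linear map that depends only on $\dot\Omega$ and whose $\Omega$-component is $\Lambda\{\dot\Omega\}$. This map has spectral radius $\rho<1$.

In a suitable norm, $\Psi$ is therefore a uniform contraction on a small ball $\mathcal B$ around $\omega^*$, for $\kappa\ge M$ and small $\varepsilon$. By continuity at $\kappa=\infty$, we can increase $M$ and decrease $\varepsilon$ so that $\Psi$ maps $\mathcal B$ into itself and maps $\omega_1=(\Sigma_1,\Sigma_1,0)$ into $\mathcal B$.

Now compare with the symmetric orbit that starts from $(\Sigma^*,\Sigma^*,0)$ and uses the same $\kappa_l$ in the environment $\mathcal E^*$. By uniform continuity for $\kappa\in[M,\infty]$, each step introduces an error that tends to $0$ with $\varepsilon$. The contraction sums these errors geometrically. The case $m=1$ is immediate. ∎

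### D.2 Recovery Above the Overwritten Layers

Suppose $m<L_0$. Then $\kappa_{m+1}<M$, and $\kappa_l\le C\kappa_{m+1}\lambda^{-(l-m)/2}$ for $l>m$. Constants in this subsection may depend on $M$, but not on $\varepsilon$.

A small $\kappa_l$ does not by itself make $h'$ Gaussian, because the activations may remain aligned with the old gradient through $Y_l$. We show that this alignment decays. For $l\ge3$, define $R(h)$ and $\iota_l$ by
$$S_{l-1}^{-1/2}A_l^T\hat\delta=R(h)w,\qquad\iota_l=\mathbb E|R(h)|^2.$$
Given $h$, observing $h'$ is equivalent to observing $z+R(h)w$. Hence

$$\operatorname{Cov}(w\mid h,h')=(G+R^TR)^{-1}.\tag{8}$$

Also put $s_l=\lambda_{\min}(S_l)/\operatorname{tr}\Sigma'_l$.

**Lemma D.3.** *For $2\le l<L_0$,*
$$\sqrt{\iota_{l+1}}\le\sqrt{\frac{\iota_l}{1+\iota_l/n}}+\frac{C\kappa_{l+1}}{\sqrt{s_l}},$$
*where the first term is read as $\sqrt n$ if $l=2$.*

*Proof.* The vector $y=S_l^{-1/2}(x'-\Omega_l^T\Sigma_l^{-1}x)$ is a function of $(h,h')$, and $\mathbb Eyy^T=G$. Bessel's inequality gives $|\mathbb Ewy^T|^2\le n$. For $l\ge3$, together with (8) and Jensen's inequality, it gives
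$$|\mathbb Ewy^T|^2\le\mathbb E\big|\mathbb E[w\mid h,h']\big|^2=\mathbb E\operatorname{tr}\big[R^TR(G+R^TR)^{-1}\big]\le\frac{\iota_l}{1+\iota_l/n}.$$
By the definition of $A_{l+1}$,
$$\sqrt{\iota_{l+1}}=\big|\hat\Pi_{l+1}^{1/2}A_{l+1}S_l^{-1/2}\big|=\big|\mathbb Ewy^T-\kappa_{l+1}\hat\Pi_{l+1}^{1/2}\Omega_lS_l^{-1/2}\big|.$$
The triangle inequality finishes the proof. ∎

Choose a closed ball of radius $r_0$ around $\Sigma^*$ on which $V$ contracts by a factor $\rho_0<1$, and on which

$$\lambda_{\min}\big(\mathbb E_{h\sim\mathcal N(0,\Sigma)}JJ^T\big)\,\frac{\operatorname{tr}\Sigma}{\operatorname{tr}V(\Sigma)}\ge\sqrt\lambda.\tag{9}$$

This is possible because the left side equals $\lambda$ at $\Sigma^*$. Let $\mathcal K$ be the cone generated by this ball. By scale invariance, (9) holds throughout $\mathcal K$.

**Lemma D.4.** *If $m<l\le L_0$ and $\Sigma'_j\in\mathcal K$ for $m\le j<l$, then $s_l\ge c\kappa_{m+1}^2$.*

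*Proof.* We make two observations about a step with $\Sigma'_{j-1}\in\mathcal K$ and $j>m$.

(a) For each $t>0$, if $\|S_{j-1}\|\ge t$ then $s_j\ge c(t)>0$. This follows from Lemma A.2 and compactness.

(b) There is $t>0$ such that $\|S_{j-1}\|\le t$ and $\kappa_j\le t$ imply $s_j\ge s_{j-1}$.

To prove (b), take a sequence of counterexamples with $t\to0$. Along a subsequence, $\Sigma'_{j-1}\to\Sigma\in\mathcal K$, and a unit eigenvector $v$ for $\lambda_{\min}(S_j)$ converges. We have $A_j\to0$. So $h'\to\mathcal N(0,\Sigma)$ in law, and $\Sigma'_j\to V(\Sigma)$.

Let $\sigma=\lambda_{\min}(S_{j-1})$. Write $h'=y+\sqrt\sigma z_1$, with $z_1$ standard Gaussian and independent of $(h,y)$. For an independent copy $z_2$,
$$\frac{v^TS_jv}\sigma\ge\frac1{2\sigma}\,\mathbb E\big(v\cdot F(y+\sqrt\sigma z_1)-v\cdot F(y+\sqrt\sigma z_2)\big)^2.$$
The function $F$ is $C^1$ near almost every point. By Fatou's lemma, the lower limit is at least $\lambda_{\min}(\mathbb EJJ^T)$ under $\mathcal N(0,\Sigma)$. Then (9) gives $\liminf s_j/s_{j-1}\ge\sqrt\lambda$, a contradiction.

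Now $s_{m+1}\ge c\kappa_{m+1}^2$. This follows from Lemma A.2 if $m=1$, and from (a) and $S_m\succeq cG$ if $m\ge2$. If $\kappa_j>t$ for some $j>m$, then $j-m$ is bounded and $\kappa_{m+1}\ge ct$. Boundedly many uses of (a) then give a constant lower bound up to the last such $j$. In all later layers, (a) and (b) give $s_j\ge\min\{s_{j-1},c(t)\}$. ∎

**Lemma D.5.** *For small enough $\varepsilon$, we have $\Sigma'_l\in\mathcal K$ for $m\le l\le L_0$. Moreover, $\iota_l\to0$ and $\Sigma'_l\to\Sigma^*$ as $l-m\to\infty$, uniformly in $L$ and $\eta$.*

*Proof.* As long as the earlier covariances lie in $\mathcal K$, Lemmas D.3 and D.4 give $\sqrt{\iota_{m+k}}\le t_k$ for $k\ge2$, where
$$t_2=\sqrt n+C,\qquad t_{k+1}=\frac{t_k}{\sqrt{1+t_k^2/n}}+C\lambda^{-k/2}.$$
This sequence is bounded. Its upper limit $t$ satisfies $t\le t/\sqrt{1+t^2/n}$, so $t_k\to0$.

Next, $|F(h')-F(\hat h)|\le C|A_l^T\hat\delta|/|\hat h|$ and $\hat h\sim\mathcal N(0,\Sigma'_{l-1})$. When $\Sigma'_{l-1}\in\mathcal K$, Cauchy–Schwarz gives

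$$|\Sigma'_l-V(\Sigma'_{l-1})|\le C\sqrt{\iota_l}.\tag{10}$$

Choose $k_1$ so that $Ct_k\le(1-\rho_0)r_0$ for all $k\ge k_1$. This choice does not depend on $\varepsilon$. By Lemma D.2 and the continuity of $\Psi$, the states $\omega_m,\dots,\omega_{m+k_1}$ are arbitrarily close to symmetric states when $\varepsilon$ is small. Their covariances then lie in $\mathcal K$.

From there on, induction with (10) keeps $\Sigma'_l$ in the ball of radius $r_0$. The contraction of $V$ and $t_k\to0$ give the convergence. ∎

## E Backward Dynamics

Let $d_l^2=\operatorname{tr}\Pi'_l$. By Lemmas D.2 and D.5, $\Sigma'_{l-1}\succeq cG$ for $3\le l\le L_0$. Hence $g'_l\asymp d_l^2$ in these layers.

### E.1 Proof of Proposition 5

Condition on $(h,h')$ in (2). The vectors $u$ and $Q_{l+1}^Tx$ become constants. By (8), the conditional covariance of $\zeta$ is at least $\Pi'_{l+1}/(1+|R(h)|^2)$. So, for every $3\le l\le L$,

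$$d_l^2\ \ge\ \lambda_{\min}\Big(\mathbb E\frac{J(h')J(h')^T}{1+|R(h)|^2}\Big)\,d_{l+1}^2.\tag{11}$$

This inequality needs only $S_{l-1}\succ0$, and its factor is positive by (F1).

By Lemma D.5, as $l-m\to\infty$ with $l\le L_0$, we have $R(h)\to0$ in probability and $h'\to\mathcal N(0,\Sigma^*)$ in law. By Fatou's lemma, the factor in (11) has lower limit at least $\lambda$. It therefore exceeds $\lambda'$ once $l\ge m+k$, for some $k$ independent of $L$ and $\eta$. Multiplying these inequalities proves the proposition. ∎

### E.2 Proof of Proposition 4

We may assume $m\ge4$. The estimates on $d_l$ below use only Appendix D.1, so $\mathcal B$ and $M$ can be fixed here before $\varepsilon$ is chosen in Lemma D.5.

Let $3\le l\le m$. The second moment matrix of $(x,x')$ is bounded below, and $x,x'$ are bounded. Hence $|\zeta+u|\le Cd_{l+1}(1+|w|+|z'|)$. Equation (2) and Lemma D.1 give

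$$d_l\le C\kappa_l^{-\theta}\big(|Q_{l+1}|+d_{l+1}\big),\qquad Q_l=-\kappa_l\,\mathbb E\big[\hat\delta\,x^TQ_{l+1}J(h')\big]+O(d_{l+1}).\tag{12}$$

By (7) and the symmetry $w\mapsto-w$, the linear map acting on $Q_{l+1}$ converges to
$$Q\mapsto\mathbb E\big[\hat\delta\,x^TQJ(c^*\hat\delta)\big].$$
This is the adjoint of $\Lambda\{Z\}=\mathbb E[x(J(c^*\hat\delta)Z^T\hat\delta)^T]$, so its norm is $\rho$.

Fix $\rho<\rho_1<\rho_2<1$. For small $\mathcal B$, large $M$ and small $\varepsilon$, we get
$$|Q_l|\le\rho_1|Q_{l+1}|+C_1d_{l+1},$$
where $C_1\ge1$ does not depend on these choices. Put $b_l=|Q_l|+(C_1/\rho_1)d_l$. After increasing $M$, (12) gives $b_l\le\rho_2b_{l+1}$. Therefore

$$d_3\le C\kappa_3^{-\theta}\rho_2^{\,m}\,b_m.\tag{13}$$

It remains to show that

$$b_m\le C\kappa_m^\theta\max\{d_m,d_{m-1}\}.\tag{14}$$

For $a>0$, this is the Cauchy–Schwarz bound $|Q_m|\le\sqrt n\,\kappa_md_m$.

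For $a=0$, work in layer $m-1$ and write $\kappa=\kappa_{m-1}\asymp\kappa_m$. For each $i$, fix a compact set of positive measure inside the open cone where $h_i$ is positive and all other coordinates are negative. Consider the event that $h$ lies in this set and $|\xi_i|\le\sqrt{\pi_m}/\kappa$. These $B$ events are disjoint, and each has probability at least $c/\kappa$.

On the $i$th event, $x=tGe_i$ with $t\ge c$, and $|\hat\delta|\le C/\kappa$. Given $(h,w)$, the vector $h'$ is then Gaussian, with bounded mean and covariance between $cG$ and $CG$. By (F1) and compactness, $\mathbb E[J(h')J(h')^T\mid h,w]\succeq cG$. Thus
$$\mathbb E\big|J(h')^TQ_m^Tx\big|^2\ge\frac c\kappa\sum_i|Q_m^TGe_i|^2=\frac c\kappa|Q_m|^2.$$
By Lemma D.1, the other terms of (2) have $L^2$ norm at most $C\kappa^{-1/2}d_m$. Hence $d_{m-1}\ge\kappa^{-1/2}(c|Q_m|-Cd_m)$, which proves (14).

Combining (13), (14) and $\kappa_3^2/\kappa_m^2\asymp\lambda^m$ gives
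$$d_3^2\le C\big(\rho_2^2\lambda^{-\theta}\big)^m\max\{d_m^2,d_{m-1}^2\}.$$
This is the proposition, with $\bar\rho=\rho_2^2$.

Finally, consider the setting of part 3 of Theorem 3. The model is invariant in law under permuting samples and classes together. So every environment equals $\mathcal E^*$, and every $Q_l$ is a multiple of $G$. Since $\Lambda$ is self-adjoint and $\Lambda\{G\}=0$, the argument above works for any $0<\rho_1<\rho_2<1$. Lemma D.5 holds for the resulting $M$, because here $\varepsilon=0$. ∎
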